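# Convergence and divergence of flexible QMR: the inner tolerances add up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flexible QMR method (FQMR) is analyzed in exact arithmetic. Let $\delta_k$ bound the distance of the $k$th preconditioned matrix from a fixed matrix $B$, which may be nonnormal and indefinite. Suppose that the left Lanczos vectors have norm at most $\omega$ and that the two off-diagonal recurrence coefficients are of comparable size. If $\sum\delta_k$ is below a constant independent of the number of steps, then FQMR converges at nearly the rate given by polynomial approximation bounds for GMRES on $B$. When the inner iteration approximates the inverse of the coefficient matrix, only the bound $\omega$ is needed, and the results are sharp. Geometric convergence is guaranteed if $\omega\sum\delta_k<1/2$ and can fail if $\omega\sum\delta_k>1/2$. For a fixed small tolerance $\delta$, the worst-case attainable accuracy is $e^{-\pi/(4\omega\delta)}$ up to algebraic factors. For every nonsingular system of order at least two and every $0<\delta<1$, there are preconditioners of accuracy $\delta$ for which FQMR never breaks down and its residual norm tends to infinity.

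**Key words.** Krylov subspace methods, flexible preconditioning, inner-outer iterations, two-sided Lanczos process

**AMS subject classification.** 65F10

## 1. Introduction

Consider a linear system

$$Ax=b,\tag{1}$$

with $A\in\mathbb C^{n\times n}$ nonsingular. When a right preconditioner $M$ is applied by an inner iteration, the outer method sees a different matrix $M_k$ at each step. Flexible GMRES (FGMRES) [15] allows for this at the cost of growing storage. Szyld and Vogel [17] introduced FQMR, a flexible version of QMR [7] that keeps the three-term recurrence and hence fixed storage. Throughout we write

$$B=AM^{-1},\qquad B_k=AM_k^{-1},\qquad \|B_k-B\|\le\delta_k,\tag{2}$$

and call $\delta_k$ the inner tolerance. All unmarked norms are 2-norms.

How small must the $\delta_k$ be for FQMR to converge? The residual bounds in [17] contain the condition number of the whole computed basis and vectors whose size is not controlled, so they do not answer this question. The experiments there suggest that the answer is delicate. With inner tolerance $10^{-1}$, several runs do not reach the requested accuracy [17, Tables 3, 4, and 10].

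More is known for other methods. Conjugate gradients with variable preconditioning is analyzed in [8], [12], [13], and the spaces generated by inner-outer methods in [16]. Güttel and Nyman [10] proved that for $M=A$, FGMRES converges if each inner residual is at most $1/2$. In [11] they obtained geometric convergence with a fixed tolerance for general $M$, under a field of values condition.

Perturbed Lanczos recurrences have also been studied as models of rounding. We use the commutator relation of Paige [14], whose analysis was carried over to the two-sided process by Bai [2]. The backward error results of Greenbaum [9] and Chen [3] concern Hermitian matrices, and the BiCG bounds of Tong and Ye [18] involve global quantities of the computed basis. We know of no earlier a priori convergence theorem for FQMR.

We show that for FQMR, in contrast to FGMRES, it is the *sum* of the inner tolerances that matters. The results are the following.

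1. For general $B$, and for runs that stay away from breakdown in the sense of Definition 2.2, a small sum gives geometric convergence at nearly the GMRES rate (Theorem 4.1 and Corollary 4.2).
2. For $M=A$, the setting of the inner-outer experiments in [17], and $\|w_k\|\le\omega$, the threshold for the sum is exactly $1/(2\omega)$. A fixed small tolerance $\delta$ guarantees the accuracy $e^{-\pi/(4\omega\delta)}$, up to algebraic factors, and no more (Theorem 5.2 and Corollary 6.4).
3. No fixed tolerance guarantees convergence. For $M=A$ and $n\ge2$, FQMR can diverge on every system (Theorem 6.3). For every diagonalizable $B$ with $n\ge2$, the worst-case attainable accuracy of regular runs is $\exp(-\Theta(1/\delta))$, provided $\omega$ is large enough (Corollary 6.5).

In the next section we recall the algorithm. In section 3 we derive an exact formula for the loss of biorthogonality, and in section 4 we use it to prove the general convergence theorem. Section 5 treats $M=A$, and section 6 contains the matching examples.

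## 2. The FQMR algorithm

We state the method of [17] in terms of the matrices $B_k$. Each $M_k$ may depend on everything computed before it is used.

**Algorithm 2.1 (FQMR).** Given $x_0$ with $r_0=b-Ax_0\ne0$, and $\hat r_0$ with $\hat r_0^Hr_0\neq0$, set $v_1=r_0/\|r_0\|$. Let $w_1$ be the multiple of $\hat r_0$ with $w_1^Hv_1=1$. Set $v_0=w_0=0$ and $\beta_0=\gamma_0=0$. For $k=1,2,\dots$, compute $z_k=M_k^{-1}v_k$, $\alpha_k=w_k^HB_kv_k$, and

$$\gamma_kv_{k+1}=B_kv_k-\alpha_kv_k-\beta_{k-1}v_{k-1},\tag{3}$$

$$\beta_kw_{k+1}^H=w_k^HB_k-\alpha_kw_k^H-\gamma_{k-1}w_{k-1}^H,\tag{4}$$

where $\gamma_k>0$ and $\beta_k$ are fixed by $\|v_{k+1}\|=1$ and $w_{k+1}^Hv_{k+1}=1$. Set

$$x_k=x_0+\|r_0\|\,[z_1,\dots,z_k]\,y_k,\qquad y_k=\arg\min_y\|e_1-T_{k+1,k}\,y\|.$$

Here $T_{k+1,k}$ is tridiagonal, with diagonal entries $\alpha_j$, subdiagonal entries $\gamma_j$, and superdiagonal entries $\beta_j$. Its leading square part is $T_k$. By a *run of $m$ steps* we mean one with $\beta_k\gamma_k\ne0$ for $k\le m$.

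Let $V_k=[v_1,\dots,v_k]$ and $W_k=[w_1,\dots,w_k]$. By (3), the residual is

$$r_m=\|r_0\|\,V_{m+1}(e_1-T_{m+1,m}y_m).\tag{5}$$

Since the $v_k$ are unit vectors,

$$\|r_m\|\le\sqrt{m+1}\;\tau_m\|r_0\|,\qquad \tau_m=\min_y\|e_1-T_{m+1,m}y\|.\tag{6}$$

An induction on (3) and (4) gives local biorthogonality [17, Theorem 2.2]:

$$w_{k+1}^Hv_k=w_k^Hv_{k+1}=0.\tag{7}$$

The two-sided process can break down even with a fixed preconditioner, so some hypothesis on the run is needed.

**Definition 2.2.** A run of $m$ steps is *$\omega$-bounded* if $\|w_k\|\le\omega$ for $k\le m+1$. It is *$(\omega,\nu)$-regular* if in addition $\nu^{-1}\le|\beta_k|/\gamma_k\le\nu$ for $k\le m$.

Necessarily $\omega,\nu\ge1$. The first condition bounds the angle between $v_k$ and $w_k$ away from a right angle. The second says that neither recurrence comes close to terminating unless the other does. Both can be checked at each step, and neither requires the vectors to be linearly independent. If all $B_k$ are Hermitian and $\hat r_0=r_0$, then $w_k=v_k$ and $\beta_k=\gamma_k$, so every run is $(1,1)$-regular.

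We measure the total variation of the preconditioners by

$$\sigma_m=\|B_1-B\|+\sum_{k=1}^{m-1}\|B_{k+1}-B_k\|\le2\sum_{k=1}^m\delta_k.\tag{8}$$

Note that $\|B_k-B\|\le\sigma_m$ for $k\le m$.

## 3. The loss of biorthogonality

Fix a run of $m$ steps. Let $T$ be the tridiagonal matrix of order $m+1$ formed from its coefficients, with $\alpha_{m+1}$ replaced by zero. Define

$$G_{st}=w_s^H(B_s-B_t)v_t,\qquad 1\le s,t\le m.$$

Let $G_k^-$ and $G_k^+$ be the strictly lower and strictly upper triangular parts of the leading $k\times k$ block of $G$. The following identity expresses the loss of biorthogonality between two vectors as a single trace.

**Lemma 3.1.** *Let $1\le i\le k\le m$. Let $F$ be the characteristic polynomial of the principal submatrix of $T$ with indices $i+1,\dots,k$, with $F=1$ if $i=k$. Then*

$$\beta_i\cdots\beta_k\;w_{k+1}^Hv_i=\operatorname{tr}\big(G_k^-F(T_k)\big),\qquad \gamma_i\cdots\gamma_k\;w_i^Hv_{k+1}=-\operatorname{tr}\big(G_k^+F(T_k)\big).\tag{9}$$

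*Proof.* Write $\Omega=W_{m+1}^HV_{m+1}=I+L+U$, with $L$ strictly lower and $U$ strictly upper triangular. By (3) and (4),

$$(T\Omega-\Omega T)_{st}=G_{st},\qquad s,t\le m.$$

By (7), the first subdiagonal of $L$ and the first superdiagonal of $U$ vanish. Hence $TL-LT$ is strictly lower triangular and $TU-UT$ is strictly upper triangular. Taking leading $k\times k$ blocks gives

$$G_k^-=T_kL_k-L_kT_k+\beta_k\,e_k\,w_{k+1}^HV_k,$$

$$G_k^+=T_kU_k-U_kT_k-\gamma_k\,W_k^Hv_{k+1}\,e_k^T.$$

Multiply by $F(T_k)$ and take traces. The commutators drop out, leaving

$$\operatorname{tr}\big(G_k^-F(T_k)\big)=\beta_k\,w_{k+1}^HV_kF(T_k)e_k,\qquad \operatorname{tr}\big(G_k^+F(T_k)\big)=-\gamma_k\,e_k^TF(T_k)W_k^Hv_{k+1}.$$

Write $F=F_i$. Expansion of the determinant gives $F_{i-1}=(\lambda-\alpha_i)F_i-\beta_i\gamma_iF_{i+1}$, with $F_{k+1}=0$. Downward induction on $i$ then yields

$$F_i(T_k)e_k=\beta_i\cdots\beta_{k-1}e_i,\qquad e_k^TF_i(T_k)=\gamma_i\cdots\gamma_{k-1}e_i^T,$$

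and (9) follows. ∎

The matrix $F(T_k)$ is banded, and its bandwidth depends only on $k-i$. This gives bounds in which the number of steps enters only through $\sigma_m$.

**Lemma 3.2.** *Let the run be $(\omega,\nu)$-regular, let $a\ge\|B\|$, and suppose that $\sigma=\sigma_m\le a$. Put $\Lambda=3\nu^2\omega a$. Then all entries of $T$ have modulus at most $\Lambda$. Moreover, define*

$$\mu_{ij}=\prod_{\min(i,j)\le l<\max(i,j)}\frac{\max(\gamma_l,|\beta_l|)}{\Lambda}\in(0,1].$$

*Then for $i,j\le m+1$ with $d=|i-j|\geq1$,*

$$\mu_{ij}\,|w_j^Hv_i|\le\frac{d\,(6\nu)^d\,\sigma}{18a}.\tag{10}$$

*Proof.* For $k\ge2$, the case $i=k-1$ of (9) reads

$$\beta_{k-1}\beta_k\,w_{k+1}^Hv_{k-1}=\sum_{l<k}\beta_l\,w_{l+1}^H(B_{l+1}-B_l)v_l.$$

Multiplying (3) by $\beta_kw_{k+1}^H$ therefore gives, for every $k\le m$,

$$|\beta_k|\gamma_k\le|\beta_k|\,\omega\|B_k\|+\omega\sigma\max_{l\le k}|\beta_l|.$$

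Choose $k$ with $|\beta_k|$ maximal. Then $\gamma_k\le\omega(a+2\sigma)\le3\omega a$. It follows that $|\beta_l|\le3\nu\omega a$ and $\gamma_l\le\Lambda$ for all $l$. Also $|\alpha_l|\le2\omega a\le\Lambda$.

Now use (9) with $d=k+1-i$. The polynomial $F$ has degree $d-1$, and its roots have modulus at most $3\Lambda$. So $F(T_k)$ has bandwidth $d-1$, and its absolute row and column sums are at most $(6\Lambda)^{d-1}$. Furthermore,

$$|G_{st}|\le\omega\sum_{\min(s,t)\le l<\max(s,t)}\|B_{l+1}-B_l\|.$$

For fixed $l$, the nonzero entries of $F(T_k)$ with row index at most $l$ and column index greater than $l$ lie in at most $d-1$ rows. The same holds with rows and columns exchanged. Hence both traces in (9) have modulus at most

$$\omega(d-1)(6\Lambda)^{d-1}\sigma.$$

Finally, $\max(\gamma_l,|\beta_l|)\le\nu\min(\gamma_l,|\beta_l|)$ and $\omega/\Lambda\le1/(3a)$. This proves (10). ∎

## 4. Bounds on residual norms

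We can now bound the FQMR residual by an arbitrary residual polynomial of the fixed matrix $B$. The idea is to use a polynomial of fixed degree repeatedly. Biorthogonality is then needed only within a window of fixed length, where Lemma 3.2 applies.

**Theorem 4.1.** *Consider an $(\omega,\nu)$-regular run of $m$ steps, with $a\ge\|B\|$ and $\sigma_m\le a$. Let $\ell\geq1$, let $\varphi(\lambda)=\sum_{s=0}^\ell\varphi_s\lambda^s$ satisfy $\varphi(0)=1$, and put $\Phi=\sum_s|\varphi_s|(9\nu^2\omega a)^s$. Then*

$$\|r_m\|\le\sqrt{m+1}\;q^{\lfloor m/\ell\rfloor}\,\|r_0\|,\qquad q=(2\ell+1)\Big(\omega\|\varphi(B)\|+\ell(6\nu)^\ell\,\Phi\sqrt{\sigma_m/a}\Big).\tag{11}$$

*Proof.* We use the notation of Lemma 3.2, so that $\Phi=\sum_s|\varphi_s|(3\Lambda)^s$.

*Step 1.* Fix $j\le m+1-\ell$ and let $u=\varphi(T)e_j$. Then $u_i=0$ for $|i-j|>\ell$. The entry $(T^s)_{ij}$ is a sum over at most $3^s$ paths, each of which crosses every link between $i$ and $j$. Hence

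$$|u_i|\le\Phi\,\mu_{ij}.\tag{12}$$

By (3), $\|(BV_{m+1}-V_{m+1}T)y\|\le\sigma\|y\|_1$ whenever the last entry of $y$ is zero. Apply this in the telescoping sum

$$B^sv_j-V_{m+1}T^se_j=\sum_{t<s}B^{s-1-t}(BV_{m+1}-V_{m+1}T)T^te_j,\qquad s\le\ell.$$

We obtain

$$\varphi(B)v_j=V_{m+1}u+h,\qquad \|h\|\le\frac{\ell\,\Phi\,\sigma}{3\Lambda}.$$

*Step 2.* Let $|k-j|\le\ell$ and multiply by $w_k^H$:

$$u_k=w_k^H\varphi(B)v_j-w_k^Hh-\sum_{i\ne k}(w_k^Hv_i)\,u_i.$$

The sum has at most $2\ell$ nonzero terms, each with $|i-k|\le2\ell$. All factors in the definition of $\mu$ are at most one, so $\mu_{ij}\mu_{jk}\le\mu_{ik}$. Put $z=|u_k|-\omega\|\varphi(B)\|$. By (10) and (12),

$$\mu_{jk}\,z\le\frac{\ell\,\Phi\sigma}{9a}+2\ell\,\Phi\,\frac{2\ell(6\nu)^{2\ell}\sigma}{18a}\le\ell^2(6\nu)^{2\ell}\,\Phi\,\frac\sigma a.$$

On the other hand, $z\le\Phi\mu_{jk}$ by (12). If $z>0$, these two inequalities give $z^2\le\ell^2(6\nu)^{2\ell}\Phi^2\sigma/a$. Summing over $k$,

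$$\|\varphi(T)e_j\|_1\le q\qquad(j\le m+1-\ell).\tag{13}$$

*Step 3.* Let $t=\lfloor m/\ell\rfloor$. For $s<t$, the vector $\varphi(T)^se_1$ is supported in the first $m+1-\ell$ positions. So (13) gives $\|\varphi(T)^te_1\|_1\le q^t$. Since $\varphi^t$ has degree at most $m$ and equals one at the origin, $\varphi(T)^te_1=e_1-T_{m+1,m}y$ for some $y$. Thus $\tau_m\le q^t$, and (6) completes the proof. ∎

To turn (11) into a rate, let $K\subset\mathbb C$ be compact and suppose that

$$\|\varphi(B)\|\le C_0\max_K|\varphi|\quad\text{for all polynomials }\varphi.\tag{14}$$

For example, $K$ may be a closed pseudospectrum, the spectrum of a diagonalizable $B$, or the field of values with $C_0=1+\sqrt2$ [4]. The GMRES convergence factor associated with $K$ is

$$\rho(K)=\lim_{\ell\to\infty}\Big(\min_{\deg\varphi\le\ell,\ \varphi(0)=1}\ \max_K|\varphi|\Big)^{1/\ell}.$$

It is less than one when the origin lies in the unbounded component of the complement of $K$; see [6].

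**Corollary 4.2.** *Assume (14), and let $\rho(K)<\rho<1$. There are constants $c,C>0$, depending only on $K$, $C_0$, $\rho$, $\omega$, and $\nu$, such that every $(\omega,\nu)$-regular run of $m$ steps with $\sigma_m\le c$ satisfies*

$$\|r_m\|\le C\rho^m\|r_0\|.$$

*In particular this holds whenever $\delta_1+\dots+\delta_m\le c/2$.*

*Proof.* Take $a=C_0\max_K|\lambda|$ and $\rho(K)<\rho_1<\rho$. Choose $\ell$ and $\varphi$ with

$$(2\ell+1)\,\omega\,C_0\max_K|\varphi|\le\rho_1^\ell/2.$$

Then choose $c\le a$ so small that $q\le\rho_1^\ell$ in (11). This gives $\|r_m\|\le\sqrt{m+1}\,\rho_1^{m-\ell}\|r_0\|\le C\rho^m\|r_0\|$. ∎

The constants depend on neither $n$ nor $m$. With a fixed tolerance $\delta$, the corollary covers $\lfloor c/(2\delta)\rfloor$ steps and yields an accuracy $\exp(-c'/\delta)$. Restarting after that many steps gives geometric convergence for every sufficiently small fixed $\delta$, provided each cycle is regular. The corollary also covers a preconditioner that is updated at every step, as long as its total variation $\sigma_m$ is at most $c$.

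We comment on the case in which the two products in (3) and (4) come from separate inner iterations. Suppose that they are returned as

$$Bv_k+f_k\quad\text{and}\quad w_k^HB+h_k^H,\qquad \|f_k\|\le\delta_k,\quad\|h_k\|\le\delta_k\|w_k\|.\tag{15}$$

Let (4) use its own diagonal coefficient $(w_k^HB+h_k^H)v_k$. Put $\hat h_k^H=h_k^H+(w_k^Hf_k-h_k^Hv_k)w_k^H$. Then the single matrix

$$B_k=B+f_kv_k^H+\|w_k\|^{-2}w_k\hat h_k^H(I-v_kv_k^H)$$

reproduces both recurrences, and $\|B_k-B\|\le4\omega\delta_k$. The results of this section therefore apply with $\delta_k$ replaced by $4\omega\delta_k$.

## 5. Inner iterations that approximate the inverse

In this section $M=A$, so $B=I$ and $\delta_k$ bounds the relative residual of the inner solve. The matrix $A$ is arbitrary, and no assumption on $|\beta_k|/\gamma_k$ is made. We put

$$\eta_k=\omega\delta_k,\qquad g_k=\eta_1+\dots+\eta_k,\qquad g_0=0.$$

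**Lemma 5.1.** *Let $B=I$. In an $\omega$-bounded run,*

$$|\alpha_k-1|\le\eta_k,\qquad|\beta_k\gamma_k|\le g_k^2,\qquad\gamma_1\cdots\gamma_k\le g_1\cdots g_k.$$

*Proof.* Let $E_k=B_k-I$. The first bound follows from $\alpha_k=1+w_k^HE_kv_k$. The projector $P_k=I-v_kw_k^H$ has norm at most $\|w_k\|$, and (3), (4) become

$$\gamma_kv_{k+1}=P_kE_kv_k-\beta_{k-1}v_{k-1},\qquad \beta_kw_{k+1}^H=w_k^HE_kP_k-\gamma_{k-1}w_{k-1}^H.\tag{16}$$

Put $X_k=\gamma_k\|w_k\|$ and $Y_k=|\beta_k|\,\|w_{k+1}\|$. Then $X_k\le Y_{k-1}+\omega\eta_k$ and $Y_k\le X_{k-1}+\omega\eta_k$. Hence $X_k,Y_k\le\omega g_k$.

Multiplying the two relations in (16) and using (7) gives

$$\beta_k\gamma_k=\beta_{k-1}\gamma_{k-1}+w_k^HE_kP_kE_kv_k-\beta_{k-1}w_k^HE_kv_{k-1}-\gamma_{k-1}w_{k-1}^HE_kv_k.\tag{17}$$

The last three terms have total modulus at most

$$\eta_k^2+\delta_k(X_{k-1}+Y_{k-1})\le\eta_k^2+2g_{k-1}\eta_k=g_k^2-g_{k-1}^2.$$

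This proves the second bound.

Finally, (16) gives $\gamma_k\le|\beta_{k-1}|+\eta_k$. So $\Pi_k=\gamma_1\cdots\gamma_k$ satisfies $\Pi_1\le g_1$ and

$$\Pi_k\le g_{k-1}^2\Pi_{k-2}+\eta_k\Pi_{k-1}.$$

The products $g_1\cdots g_k$ satisfy this recurrence with equality, and the third bound follows by induction. ∎

**Theorem 5.2.** *Let $B=I$ and consider an $\omega$-bounded run of $m$ steps.*

*(i) If $g_m\le1/2$, then*

$$\|r_m\|\le\sqrt{m+1}\,\prod_{k=1}^m\frac{g_k}{1-g_k}\;\|r_0\|.$$

*(ii) If $\delta_k=\delta$, $\eta=\omega\delta\le1/3$, and $m=\lfloor(1-\eta)/(2\eta)\rfloor$, then*

$$\|r_m\|\le6\,\eta^{-3/2}\,e^{-\pi/(4\eta)}\,\|r_0\|.$$

*Proof.* Let $d_1=\alpha_1$ and $d_k=\alpha_k-\beta_{k-1}\gamma_{k-1}/d_{k-1}$ be the pivots of $T_m$. If they are nonzero, the choice $y=T_m^{-1}e_1$ in (6) and Lemma 5.1 give

$$\tau_m\le\frac{\gamma_1\cdots\gamma_m}{|\det T_m|}\le\prod_{k=1}^m\frac{g_k}{|d_k|},\qquad |d_k|\ge1-\eta_k-\frac{g_{k-1}^2}{|d_{k-1}|}.\tag{18}$$

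For (i), note that $g^2/(1-g)\le g$ when $0\le g\le1/2$. Induction then gives $|d_k|\ge1-g_k$.

For (ii), put $h=2\eta/(1-\eta)$, so that $m=\lfloor1/h\rfloor$. For $k\le m$, let $D_k$ be the larger root of

$$D^2-(1-\eta)D+k^2\eta^2=0.$$

These roots are real, positive, and decreasing in $k$. We have $|d_1|\ge1-\eta\ge D_1$. If $|d_{k-1}|\ge D_{k-1}$, then (18) gives $|d_k|\ge D_{k-1}\ge D_k$. Since $k\eta/D_k=\exp(-\operatorname{arcsech}kh)$,

$$\log\frac1{\tau_m}\ge\sum_{k=1}^m\operatorname{arcsech}kh\ge\frac1h\int_h^1\operatorname{arcsech}t\,dt\ge\frac{\pi}{2h}-\log\frac2h-1.$$

Here we used that $\operatorname{arcsech}$ is decreasing, has integral $\pi/2$ over $(0,1)$, and is at most $\log(2/t)$. Thus

$$\tau_m\le e^{1+\pi/4}\,\eta^{-1}e^{-\pi/(4\eta)}\le6\,\eta^{-1}e^{-\pi/(4\eta)}.$$

As $m+1\le1/\eta$, the result follows from (6). ∎

In the experiments of [17], the two products come from separate inner iterations, while the same $\alpha_k$ is used in both recurrences. Then even (7) may fail. For $M=A$ this costs at most a factor of two.

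**Corollary 5.3.** *Let $B=I$, and suppose that Algorithm 2.1 is run with the products (15), using $\alpha_k=1+w_k^Hf_k$ in both recurrences. If the run is $\omega$-bounded, then Theorem 5.2 holds with $\eta_k$, $g_k$, and $\eta$ doubled.*

*Proof.* We keep the undoubled notation. The first relation in (16) holds with $f_k$ in place of $E_kv_k$. The second becomes

$$\beta_kw_{k+1}^H=h_k^H-(\alpha_k-1)w_k^H-\gamma_{k-1}w_{k-1}^H.$$

Hence $X_k,Y_k\le2\omega g_k$. The quantities $\xi_k=\beta_kw_{k+1}^Hv_k$ and $\xi_k'=\gamma_kw_k^Hv_{k+1}$ satisfy

$$\xi_k=h_k^Hv_k-w_k^Hf_k-\xi_{k-1}',\qquad\xi_k'=-\xi_{k-1},$$

so both have modulus at most $2g_k$.

Identity (17) holds with $f_k$ and $h_k^H$ in place of $E_kv_k$ and $w_k^HE_k$, and with the additional term $(\alpha_k-1)(\xi_{k-1}+\xi_{k-1}')$. Therefore

$$|\beta_k\gamma_k|\le|\beta_{k-1}\gamma_{k-1}|+\eta_k^2+8g_{k-1}\eta_k,$$

and $|\beta_k\gamma_k|\le(2g_k)^2$. The remaining arguments use only this bound, $|\alpha_k-1|\le\eta_k$, and $\gamma_k\le|\beta_{k-1}|+\eta_k$. ∎

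## 6. Examples of divergence

We now show that the accumulation of the tolerances really occurs. Let $n\ge2$, and let $A$ and $r_0\neq0$ be arbitrary. Put $u_1=r_0/\|r_0\|$, and choose a unit vector $u$ orthogonal to $u_1$. Given $\omega\ge1$, set $\theta=\sqrt{1-\omega^{-2}}$ and

$$J=u_1u^H+uu_1^H,\qquad u_2=\mathrm i\theta u_1+u/\omega,\qquad \hat u_1^H=u_1^H-\mathrm i\theta\omega u^H,\qquad\hat u_2^H=\omega u^H.$$

Then $\|J\|=\|u_j\|=1$ and $\|\hat u_j\|=\omega$, and the pairs $(u_1,u_2)$ and $(\hat u_1,\hat u_2)$ are biorthonormal. For $0\le\delta_k<1$ with $\delta_1>0$, consider

$$M_k^{-1}=A^{-1}\big(I+(-1)^{k-1}\delta_kJ\big),\qquad\hat r_0=\hat u_1.\tag{19}$$

These preconditioners satisfy $\|B_k-I\|=\delta_k$. For $\omega=1$ the shadow vector is the usual one, and the example can be taken real if the data are real.

**Lemma 6.1.** *The run (19) never breaks down and is $(\omega,1)$-regular. Its coefficients are $\alpha_k=1-\mathrm i\theta\eta_k$ and $\beta_k=\gamma_k=g_k$. Define $p_0=0$, $p_1=1$, and*

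$$g_kp_{k+1}+\alpha_kp_k+g_{k-1}p_{k-1}=0.\tag{20}$$

*Then, with $S_N=\sum_{k\le N}|p_k|^2$,*

$$r_{N-1}=\frac{\|r_0\|}{S_N}\sum_{k=1}^N\bar p_kv_k.\tag{21}$$

*Proof.* Direct computation gives

$$Ju_1=\omega(u_2-\mathrm i\theta u_1),\qquad Ju_2=\omega(u_1+\mathrm i\theta u_2),$$

and the same relations hold for $\hat u_1^HJ$ and $\hat u_2^HJ$. Let $v_1,v_2,\dots$ be the periodic sequence $u_1,u_2,-u_1,-u_2,\dots$, and let $w_1,w_2,\dots$ be $\hat u_1,\hat u_2,-\hat u_1,-\hat u_2,\dots$. Then

$$B_kv_k=(1-\mathrm i\theta\eta_k)v_k+\eta_kv_{k+1},\qquad w_k^HB_k=(1-\mathrm i\theta\eta_k)w_k^H+\eta_kw_{k+1}^H.$$

Since $v_{k-1}=-v_{k+1}$ and $w_{k-1}=-w_{k+1}$ for $k\ge2$, relations (3) and (4) hold with the stated coefficients.

By (20), the vector $(\bar p_1,\dots,\bar p_N)^T$ spans the orthogonal complement of the range of $T_{N,N-1}$. Projecting $e_1$ onto it and using (5) gives (21). ∎

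For constant $\delta_k$, the $p_k$ are values of Meixner–Pollaczek polynomials. We estimate them through their generating function and a complex form of an identity for Jacobi matrices due to Dombrowski [5].

**Lemma 6.2.** *Let $\eta_k=\eta\le1$ for all $k$, and put $Q_N=\sum_{k\le N}k|p_k|^2$. Then*

$$g_N^2\big(|p_N|^2+|p_{N+1}|^2\big)\ge\tfrac12\eta^3Q_N,\tag{22}$$

$$\sum_{k=1}^\infty\frac{|p_k|^2}{k}\le6\,\omega^2e^{\pi/(2\eta)}.\tag{23}$$

*Moreover, $S_N/\sqrt{Q_N}\to0$.*

*Proof.* Write $\alpha=1-\mathrm i\theta\eta$, and define

$$\mathcal D_k=g_k^2\big(|p_k|^2+|p_{k+1}|^2\big)+g_k\operatorname{Re}(\alpha p_k\bar p_{k+1}).$$

Using (20) twice,

$$\mathcal D_k-g_k^2|p_k|^2=-g_kg_{k-1}\operatorname{Re}(p_{k+1}\bar p_{k-1})=g_{k-1}^2|p_{k-1}|^2+g_{k-1}\operatorname{Re}(\alpha p_k\bar p_{k-1}).$$

Multiplying (20) by $\bar p_k$ and summing imaginary parts gives $g_k\operatorname{Im}(p_{k+1}\bar p_k)=-S_k\operatorname{Im}\alpha$. Therefore

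$$\mathcal D_k-\mathcal D_{k-1}=(2k-1)\eta^2|p_k|^2+2(\operatorname{Im}\alpha)^2S_{k-1},$$

and so $\mathcal D_N\ge\eta^2Q_N$. On the other hand, $\mathcal D_N$ is at most $1+|\alpha|/(2g_N)\le2/\eta$ times the left side of (22). This proves (22).

By (20), the function $f(t)=\sum_{k\ge1}p_kt^{k-1}$ solves $\eta(1+t^2)f'+(\alpha+\eta t)f=0$ with $f(0)=1$. Hence

$$f(t)=(1+t^2)^{-1/2}\exp\big(-(\alpha/\eta)\arctan t\big),\qquad|t|<1.$$

In the unit disk $|\operatorname{Re}\arctan t|<\pi/4$, and at least one of $|1\pm\mathrm it|$ is at least one. Thus

$$|f(t)|^2\le e^{\pi/(2\eta)}\,|1+\mathrm it|^{\theta-1}|1-\mathrm it|^{-\theta-1}\le e^{\pi/(2\eta)}\big(|1+\mathrm it|^{\theta-1}+|1-\mathrm it|^{-\theta-1}\big).$$

The sum in (23) equals $\pi^{-1}$ times the area integral of $|f|^2$ over the disk. The disk lies in a half-disk of radius two about each of the points $\pm\mathrm i$. So the sum is at most

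$$e^{\pi/(2\eta)}\Big(\frac{2^{1+\theta}}{1+\theta}+\frac{2^{1-\theta}}{1-\theta}\Big)\le(2+4\omega^2)\,e^{\pi/(2\eta)},$$

where we used $1-\theta\ge1/(2\omega^2)$. This proves (23).

Finally, (22) gives $|p_N|^2+|p_{N+1}|^2\ge\eta/(2N^2)$, so $Q_N\to\infty$. For every fixed $j$, the Cauchy–Schwarz inequality gives

$$S_N\le S_j+\sqrt{Q_N}\,\Big(\sum_{k>j}|p_k|^2/k\Big)^{1/2}.$$

Divide by $\sqrt{Q_N}$, and let first $N$ and then $j$ tend to infinity. ∎

**Theorem 6.3.** *Let $n\ge2$, $0<\delta<1$, and $\eta=\omega\delta\le1$. For every nonsingular $A$ and every $r_0\ne0$, the run (19) with $\delta_k=\delta$ satisfies*

$$\|r_m\|\ge\frac{\eta^{3/2}}{15\,\omega^2}\,e^{-\pi/(4\eta)}\,\|r_0\|\quad\text{for all }m,\qquad\text{and}\qquad\|r_m\|\to\infty.$$

*Proof.* Let $N=m+1$. Put $s_1=p_1-p_3+\cdots$ and $s_2=p_2-p_4+\cdots$, with indices up to $N$. The sum in (21) is then $\bar s_1u_1+\bar s_2u_2$.

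For $\zeta=\pm\mathrm i$, multiply (20) by $\zeta^k$ and sum over $k\le N$. Since $\zeta^{-1}=-\zeta$ and $g_k-g_{k-1}=\eta$, this gives

$$(\alpha+\eta\zeta)\,\zeta\,(s_1+\zeta s_2)=-g_N\,\zeta^N(p_{N+1}-\zeta p_N).$$

We have $|\alpha+\eta\zeta|\le3$. Adding the squared moduli for the two values of $\zeta$ and using (22),

$$|s_1|^2+|s_2|^2\ge\eta^3Q_N/18.\tag{24}$$

The Gram matrix of $u_1,u_2$ has smallest eigenvalue $1-\theta\ge1/(2\omega^2)$. By (21) and (24),

$$\frac{\|r_m\|}{\|r_0\|}\ge\frac{\eta^{3/2}}{6\,\omega}\,\frac{\sqrt{Q_N}}{S_N}.$$

The right side tends to infinity by Lemma 6.2. The uniform lower bound follows from (23) and $S_N^2\le Q_N\sum_k|p_k|^2/k$. ∎

Together with Theorem 5.2, this determines the worst case for $M=A$. We define the *worst-case attainable accuracy* of a class of infinite runs as the supremum over the class of $\inf_m\|r_m\|/\|r_0\|$.

**Corollary 6.4.** *Let $n\ge2$, let $A$ and $r_0\ne0$ be given, and let $M=A$. Consider all infinite $\omega$-bounded runs, over $\mathbb C$, with inner tolerances $\delta_k\in(0,1)$.*

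*(i) If $\omega\sum_k\delta_k<1/2$, every such run converges geometrically. If $\omega\sum_k\delta_k>1/2$, there is one for which $m\|r_m\|$ does not tend to zero, although $M_k=A$ for all large $k$.*

*(ii) If $\delta_k=\delta$ and $\eta=\omega\delta\le1/3$, the worst-case attainable accuracy $\varepsilon_*$ satisfies*

$$\frac{\eta^{3/2}}{15\,\omega^2}\,e^{-\pi/(4\eta)}\le\varepsilon_*\le6\,\eta^{-3/2}\,e^{-\pi/(4\eta)}.$$

*Proof.* Only the second statement in (i) remains to be shown. Use (19) with the given $\delta_k$ until $g_k$ exceeds $1/2$, and with $\delta_k=0$ afterwards. For large $k$, (20) reads $gp_{k+1}+p_k+gp_{k-1}=0$ with $g>1/2$. Its characteristic roots are distinct and unimodular. So the nonzero solution $p_k$ is bounded and does not tend to zero, and $S_N=O(N)$. By (21),

$$S_{N+1}r_N-S_Nr_{N-1}=\|r_0\|\,\bar p_{N+1}v_{N+1},$$

which would tend to zero if $N\|r_N\|$ did. ∎

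For $\omega=1$ and $\delta=10^{-1}$, the exponential factor in (ii) is about $4\cdot10^{-4}$. This is comparable to the accuracies reported at that tolerance in [17, Tables 3 and 4], although we do not claim that those runs are extremal.

The same construction shows that the dependence on $\delta$ in Corollary 4.2 is of the right order for every diagonalizable $B$.

**Corollary 6.5.** *Let $B$ be nonsingular and diagonalizable, with $n\ge2$. There is $\omega_0$ such that for all $\omega\ge\omega_0$ and $\nu\ge1$ there are $c_1,c_2>0$ with the following property. For all sufficiently small $\delta$, the worst-case attainable accuracy of the infinite $(\omega,\nu)$-regular runs with $\|B_k-B\|\le\delta$, over all $r_0$ and $\hat r_0$, lies between $e^{-c_2/\delta}$ and $e^{-c_1/\delta}$. Some of these runs diverge.*

*Proof.* The upper bound is Corollary 4.2, with $K$ the spectrum of $B$ and $m=\lfloor c/(2\delta)\rfloor$.

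For the lower bound, take unit right eigenvectors $u_1,u_2$ with eigenvalues $\lambda_1,\lambda_2$, and biorthonormal left eigenvectors $\hat u_1,\hat u_2$. Let $\omega_0=\max_j\|\hat u_j\|$. Multiplying all preconditioners by one scalar changes neither the iterates nor regularity, so we may assume $\lambda_1\lambda_2=1$. Put

$$J=u_1\hat u_2^H+u_2\hat u_1^H,\qquad\eta=\delta/\|J\|,\qquad B_k=B+(-1)^{k-1}\eta J,$$

and take $r_0=u_1$, $\hat r_0=\hat u_1$. As in Lemma 6.1, the vectors are periodic and $\beta_k=\gamma_k=k\eta$. Now $\alpha_k$ alternates between $\lambda_1$ and $\lambda_2$.

Let $p_k$ be the sequence of Lemma 6.2 with $\theta=0$. The solution of (20) for the present run is $p_k$ for odd $k$ and $\lambda_1p_k$ for even $k$. The residual is therefore $\bar s_1u_1+\bar\lambda_1\bar s_2u_2$, divided by a positive number not exceeding $\max(1,|\lambda_1|^2)S_N$. By (24),

$$\|r_m\|\ge c_B\,\eta^{3/2}\sqrt{Q_N}/S_N,$$

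where $c_B>0$ depends only on $B$. Lemma 6.2 completes the proof. ∎

We end this section with two comments. First, the conclusions of [17] link convergence to linear independence of the basis, while the vectors in our examples lie in a plane. This degeneracy is not the cause of divergence. Fix $N$, let $n\ge N+2$, and take orthonormal vectors $q_1,\dots,q_N$ orthogonal to that plane. Use (19) with tolerance $\delta/2$, and add $t\,q_kv_k^H$ to $B_k$, where $v_k$ is the unperturbed vector. For small $t\ne0$, each new Lanczos vector acquires a component along a new $q_k$, so $V_{N+1}$ has full rank. By continuity, $\|r_N\|$ is as close as we wish to its unperturbed value, which is large for large $N$. Thus linear independence gives no residual bound that is uniform in the dimension.

Second, errors accumulate even when they are not aligned with the basis. Let $B=I$, let the $B_k$ be Hermitian, and let $\hat r_0=r_0$. Suppose that each error $(B_k-I)v_k$ has norm $\delta$ and is orthogonal to $v_k$ and $v_{k-1}$. Then (16) gives $\alpha_k=1$ and $\beta_k=\gamma_k=\delta\sqrt k$. The $p_k$ are now orthonormal Hermite polynomials evaluated at $-1/\delta$, and they are bounded by $1.09\,e^{1/(4\delta^2)}$ [1, 22.14.17]. Hence the quasi-residual satisfies

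$$\tau_m\ge\frac{e^{-1/(4\delta^2)}}{1.09\sqrt{m+1}},$$

and it does not decrease geometrically.

## 7. Conclusions

The short recurrence of FQMR carries every inner error forward in its coefficients. For $M=A$, FGMRES needs each inner residual to be at most $1/2$. For an $\omega$-bounded FQMR run, the corresponding threshold is $1/(2\omega)$, and it applies to the sum of the inner tolerances. A fixed tolerance thus imposes a worst-case limit on the attainable accuracy, even in exact arithmetic. For regular runs, a sufficiently small total tolerance, or restarts with a sufficiently small fixed tolerance, removes this limit.

For general $B$, our bound has the right order in $\delta$, but its constants grow exponentially with the degree of the polynomial used. We do not know whether this growth is necessary, or whether the condition on $|\beta_k|/\gamma_k$ can be dropped, as it can for $M=A$. Rounding errors have not been considered.

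## References

[1] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*, National Bureau of Standards, Washington, DC, 1964.

[2] Z. Bai, *Error analysis of the Lanczos algorithm for the nonsymmetric eigenvalue problem*, Math. Comp., 62 (1994), pp. 209–226.

[3] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

[4] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 649–655.

[5] J. Dombrowski, *Tridiagonal matrix representations of cyclic self-adjoint operators*, Pacific J. Math., 114 (1984), pp. 325–334.

[6] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[7] R. W. Freund and N. M. Nachtigal, *QMR: A quasi-minimal residual method for non-Hermitian linear systems*, Numer. Math., 60 (1991), pp. 315–339.

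[8] G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput., 21 (1999), pp. 1305–1320.

[9] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[10] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, arXiv:2604.27971, 2026.

[11] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045, 2026.

[12] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2008), pp. 1267–1280.

[13] Y. Notay, *Flexible conjugate gradients*, SIAM J. Sci. Comput., 22 (2000), pp. 1444–1460.

[14] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980), pp. 235–258.

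[15] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput., 14 (1993), pp. 461–469.

[16] V. Simoncini and D. B. Szyld, *Flexible inner-outer Krylov subspace methods*, SIAM J. Numer. Anal., 40 (2003), pp. 2219–2239.

[17] D. B. Szyld and J. A. Vogel, *FQMR: A flexible quasi-minimal residual method with inexact preconditioning*, SIAM J. Sci. Comput., 23 (2001), pp. 363–380.

[18] C. H. Tong and Q. Ye, *Analysis of the finite precision bi-conjugate gradient algorithm for nonsymmetric linear systems*, Math. Comp., 69 (2000), pp. 1559–1575.
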